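# Worst-Case Behavior of the Finite Newton Method for the Huber Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton's method with exact line search is the classical finite algorithm for Huber regression. We prove that its number of steps is not bounded by any function of the problem dimensions. For every $T$ there is a problem with 8 observations, 3 unknowns and data of $O(\log T)$ bits on which $T$ steps close less than 1% of the optimality gap. For this size the worst case is exponential in the input length, and we give a matching upper bound. The example also applies to Armijo backtracking. A second family, with $n$ unknowns and $4n$ observations, forces the method through $2^{n/2}$ different quadratic pieces under exact, Wolfe, Goldstein and backtracking line searches. This family also shows that the finite Newton method for linear inequalities is not polynomial. No degenerate iterate occurs in either construction.

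**Keywords** Huber loss function · Finite Newton method · Line search · Piecewise quadratic minimization · Lower bounds

**Mathematics Subject Classification** 49M15 · 62J05 · 90C20 · 90C60

## 1 Introduction

Fitting a linear model under the Huber loss means minimizing a convex, continuously differentiable, piecewise quadratic function. The same problem is the basic computational step in sparse robust regression. Akkaya and Pınar [1] showed that the local minimizers of the $\ell_0$-regularized Huber loss are exactly the Huber fits on subsets of the columns. They noted that one linear solve gives such a fit once the correct quadratic piece is known, and they pointed to second-order methods as a basis for algorithms. This paper asks how long the standard second-order method can take to find that piece.

The method minimizes the quadratic that is valid at the current point and searches along the resulting direction. Finite algorithms for the Huber problem go back to Clark and Osborne [2] and to Madsen and Nielsen [3]; see also [4]. The Newton iteration became the inner loop of continuation algorithms for $\ell_1$ estimation [5] and linear programming [6]. It is also used for linear inequalities [7], support vector machines [8, 9] and augmented Lagrangian subproblems [10]. It terminates finitely, and in practice it needs few steps. However, the termination proofs give no bound in terms of the dimensions. To our knowledge, neither such a bound nor a superpolynomial lower bound has been published.

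Exponential examples are known for the simplex method [11], for Wolfe's minimum-norm-point method [12] and for regularization paths [13, 14]. They do not carry over directly, since a Newton step with line search may cross many pieces at once. For a globalized Newton method for linear complementarity problems, the lower bound in [15] is linear in the dimension. Line-search Newton methods can fail on general smooth functions [16, 17], and the hardness of second-order optimization under Lipschitz gradients is studied in [18]. Those function classes are far richer than sums of a few Huber terms.

Two ideas below have earlier sources. Iterates that circle a polygon while another coordinate supplies the descent occur in the counterexamples of Powell [19] and Mascarenhas [16]. Making each new block of variables restart the preceding blocks is the principle of Klee and Minty [11].

Our results are as follows:

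- In Sect. 3 we give an explicit $8\times3$ problem on which the method cycles through three pieces for as long as we wish. The method therefore has no bound in terms of the dimensions and is exponential in the input length.
- In Sect. 4 we give $4n\times n$ problems on which it visits at least $2^{n/2}$ distinct pieces, under each of the usual line searches.
- In Sect. 5 we transfer the second result to sums of squared hinges and explain why the first mechanism needs the Huber loss.

## 2 Preliminaries

Let $A\in\mathbb R^{M\times n}$ have full column rank, let $d\in\mathbb R^M$, and put $c(u)=Au-d$. Dividing the data by the threshold $\gamma$, we may take $\gamma=1$. The problem is

$$
\min_{u\in\mathbb R^n}\ \Psi(u)=\sum_{i=1}^M\psi(c_i(u)),\qquad
\psi(s)=\begin{cases}s^2/2,&|s|\le1,\\ |s|-1/2,&|s|\ge1.\end{cases}\tag{HR}
$$

In the sparse setting, $A$ consists of the columns indexed by a support $\omega$. The solutions of these problems, padded with zeros, are the local minimizers of the regularized objective [1, Proposition 4.1 and Lemma 4.3].

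The *sign vector* of $u$ records, for each $i$, whether $c_i(u)\le-1$, $|c_i(u)|<1$ or $c_i(u)\ge1$. Points with a common sign vector form a *piece*, on which $\Psi$ is quadratic. We call $u$ *regular* if no residual equals $\pm1$ and $\nabla^2\Psi(u)$ is nonsingular. At a regular point, set

$$
\mathcal N(u)=u-\nabla^2\Psi(u)^{-1}\nabla\Psi(u),\qquad
\varphi(t)=\Psi\big(u+t(\mathcal N(u)-u)\big).
$$

The *finite Newton method* replaces $u$ by $u+t(\mathcal N(u)-u)$. Published versions differ in how they treat nonregular points. These differences play no role here, because every iterate that we count is regular. Arithmetic is exact throughout.

**Definition 2.1** We consider three rules for the step length.

- **(E)** The step $t$ minimizes $\varphi$ on $[0,\infty)$.
- **(W)** The step is any $t>0$ with $\varphi(t)\le\varphi(0)$ and $\varphi'(t)\ge0.99\,\varphi'(0)$.
- **(B)** The step is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\varphi(t)\le\varphi(0)+\sigma t\varphi'(0)$, where $\sigma\in(0,0.4]$ is fixed.

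Rule (W) includes (E), and it includes the weak and strong Wolfe rules with curvature parameter at most $0.99$. Convexity gives $\varphi'(t)\ge(\varphi(t)-\varphi(0))/t$, so it also includes the Goldstein rule with parameter at least $0.01$.

The following quantitative form of the usual termination argument will show that our first example is essentially the worst possible.

**Proposition 2.1** *Fix $M$ and $n$, and let $A$, $d$ and the starting point be rational, of total bit length $L$. A run under (E) whose iterates are regular has at most $2^{O(L)}$ steps.*

*Proof* Let $Q$ be the closure of the piece containing an iterate $u$. The gradient is affine on $Q$. If it vanishes somewhere on $Q$, that point is $\mathcal N(u)$, and the next iterate is optimal.

Otherwise $\min_Q\|\nabla\Psi\|_\infty$ is the positive value of a linear program of size $O(L)$, so it is at least $2^{-O(L)}$. The eigenvalues of $\nabla^2\Psi(u)$ and the Lipschitz constant $\|A\|_2^2$ of the gradient lie between $2^{-O(L)}$ and $2^{O(L)}$. The step therefore lowers $\Psi$ by at least $2^{-O(L)}$. Finally, $\Psi\ge0$, and its initial value is at most $2^{O(L)}$. □

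## 3 A Problem with Eight Observations

### 3.1 The Instance

Let $\varepsilon=2^{-r}$ with an integer $r\ge7$, and define

$$
\begin{aligned}
&\tau=\varepsilon^2/2,\qquad R=4/\varepsilon+1,\\
&b^*=16\varepsilon^3+8\varepsilon^4+4\varepsilon^5,\qquad a^*=2/\varepsilon^2+1/2+2b^*/\varepsilon,\\
&b_0=-4\varepsilon^5,\qquad a_0=(1-\tau)b_0+\tau b^*,\\
&\Lambda=b_0+(1-\tau)(a_0+b_0)+\tau(a^*+b^*).
\end{aligned}\tag{1}
$$

Then $4\varepsilon^5<a_0<5\varepsilon^5$ and $1<\Lambda<1+\varepsilon^2$.

The unknown is $u=(\xi_2,\xi_3,y)$. Put $\xi_1=\Lambda-\xi_2-\xi_3$, read the indices of $\xi$ modulo 3, and let

$$
s_i=4\xi_i+\varepsilon(1-2\xi_{i-1}).
$$

The eight residuals are

$$
s_i-1\quad(i=1,2,3),\qquad -\varepsilon^{-2}\xi_i-1\quad(i=1,2,3),\qquad y,\qquad R(y-100).\tag{2}
$$

The starting point is $u^0=(a_0,b_0,0)$.

Let $\rho(s)=\psi(s-1)+s-\frac12$. This function equals $0$ for $s\le0$, equals $s^2/2$ on $[0,2]$, and equals $2s-2$ for $s\ge2$. The sums $\sum_i\xi_i$ and $\sum_is_i$ are constant. Hence, up to an additive constant,

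$$
\Psi(u)=g(\xi)+\psi(y)+\psi(R(y-100)),\qquad
g(\xi)=\sum_{i=1}^3\big[\rho(s_i)+\rho(-\varepsilon^{-2}\xi_i)\big].\tag{3}
$$

The function $g$ is nonnegative and invariant under cyclic shifts of $\xi$.

The minimizer of $\Psi$ is given by $\xi_i=\Lambda/3$ and $y=100-R^{-2}$. The first three residuals and the last one lie in $(-1,1)$ there, and the others lie outside $[-1,1]$. So the minimizer is regular and unique.

The iterates will run around the triangle $\xi\ge0$, whose sides act as stiff walls. The descent in $y$ carries each line search across the middle of a side and just into the next wall. The slight tilt in $s_i$ makes the following Newton direction run along that wall while leaving it. Each step is very short, so $y$ hardly moves.

To make this precise, define the corner regions

$$
U_i=\{u:\ 0<\xi_{i+1}<9\varepsilon^5,\ \ -7\varepsilon^5\le\xi_{i+2}\le-\varepsilon^5,\ \ |y|<1\}.
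$$

On $U_i$ we use the local coordinates $a=\xi_{i+1}$, $b=\xi_{i+2}$ and $y$. Note that $u^0\in U_1$.

**Lemma 3.1** *The set $U_i$ lies in one piece and consists of regular points. On $U_i$ we have $5\le g\le7$ and, with $s=4b+\varepsilon-2\varepsilon a$,*

$$
\partial_a\Psi=-8-2\varepsilon s,\qquad
\partial_b\Psi=\varepsilon^{-4}b+4(s-\varepsilon)-8,\qquad
\partial_y\Psi=y-R.\tag{4}
$$

*In the local coordinates, $\mathcal N(u)=(a^*,b^*,R)$.*

*Proof* On $U_i$ we have $0.99<\xi_i<1.01$. It follows that $3.9<s_i<4.1$ and $s_{i+1}<0$, and that $s_{i+2}=s$ satisfies $|s-\varepsilon|\le29\varepsilon^5$. Also $-\varepsilon^{-2}b\in(0,2)$, while the other two wall arguments are negative. This gives the bounds on $g$. Up to a constant, (3) becomes

$$
\tfrac12\varepsilon^{-4}b^2+\tfrac12s^2-8a-(8+4\varepsilon)b+\tfrac12y^2-Ry.\tag{5}
$$

This quadratic is strictly convex and has gradient (4). The gradient vanishes when $s=-4/\varepsilon$, $b=b^*$ and $y=R$, and then $a=a^*$. □

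### 3.2 The Number of Steps

**Lemma 3.2** *Let $u\in U_i$ have local coordinates $(a,b,y)$ with $0\le y\le\frac12$.*

*(i) Under (E), the next iterate lies in $U_{i+1}$.*

*(ii) If $(a,b)=(a_0,b_0)$, then (B) selects $t=\tau$. The next iterate lies in $U_{i+1}$, and its first two local coordinates are again $(a_0,b_0)$.*

*In both cases $y$ increases, by at most $2.1\varepsilon$.*

*Proof* Put $v=a^*+b^*-a-b$. By (1),

$$
2\varepsilon^{-2}\le v\le2\varepsilon^{-2}+1,\qquad 16\varepsilon^3\le b^*-b\le17\varepsilon^3.\tag{6}
$$

In the local coordinates of $U_{i+1}$, the point reached with step $t$ is

$$
a'=b+t(b^*-b),\qquad b'=\Lambda-a-b-tv,\qquad y'=y+t(R-y).\tag{7}
$$

For $\lambda\in[1,7]$, let $t_\lambda$ be the step at which $b'=-\lambda\varepsilon^5$. It increases with $\lambda$ and lies in $[0.49\varepsilon^2,\,0.51\varepsilon^2]$. At this step, (6) gives

$$
0<(0.49\cdot16-7)\varepsilon^5\le a'\le(0.51\cdot17-1)\varepsilon^5<9\varepsilon^5,
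\qquad 0<y'-y\le2.1\varepsilon.
$$

All these points therefore belong to $U_{i+1}$.

(i) Apply (4) at the new point, where $|s'-\varepsilon|\le29\varepsilon^5$:

$$
\varphi'(t_\lambda)=-(8+2\varepsilon s')(b^*-b)+\big(8+\lambda\varepsilon-4(s'-\varepsilon)\big)v-(1-t_\lambda)(R-y)^2.
$$

The first term has absolute value below 1. The second differs from $16\varepsilon^{-2}+2\lambda\varepsilon^{-1}$ by less than 9. For the third, use

$$
(R-y)^2=16\varepsilon^{-2}+8(1-y)\varepsilon^{-1}+(1-y)^2,\qquad 0<t_\lambda(R-y)^2<9.
$$

The terms of order $\varepsilon^{-2}$ cancel, and we obtain

$$
\Big|\varphi'(t_\lambda)-\frac{2\lambda-8(1-y)}{\varepsilon}\Big|\le20.
$$

Since $4\le8(1-y)\le8$, this gives $\varphi'(t_1)<0<\varphi'(t_7)$. By convexity, the exact step lies between $t_1$ and $t_7$.

(ii) By the definitions of $a_0$ and $\Lambda$, taking $t=\tau$ in (7) gives $(a',b')=(a_0,b_0)$. Thus $g$ is unchanged, and

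$$
\varphi(0)-\varphi(\tau)=(\tau-\tau^2/2)(R-y)^2\ge7.
$$

On the other hand, (5) gives

$$
\tau|\varphi'(0)|=\tau\big[\varepsilon^{-4}(b^*-b)^2+(4/\varepsilon+s)^2+(R-y)^2\big]\le17.
$$

As $7>0.4\cdot17$, the step $\tau$ passes the test in (B).

At $t=2\tau$ we have $b'\le-0.99$, so $g\ge\rho(0.99\varepsilon^{-2})\ge\varepsilon^{-2}$. The terms in $y$ have decreased by at most $2\tau R^2\le17$, and initially $g\le7$. Hence $\varphi(2\tau)>\varphi(0)$. By convexity, every $t\ge2\tau$ is rejected. Since $\tau$ is a power of $\frac12$, rule (B) selects it. □

**Theorem 3.1** *(Lower Bound I) Consider the $8\times3$ problem (2), started at $u^0$, and let $T=\lfloor 2^r/5\rfloor$. The input has $O(r)$ bits. Under (E), and also under (B), the iterates $u^0,\dots,u^T$ are regular, visit three pieces cyclically, and satisfy*

$$
\Psi(u^j)-\min\Psi>0.99\,\big(\Psi(u^0)-\min\Psi\big).
$$

*Consequently, the number of steps of the finite Newton method is not bounded by any function of $M$ and $n$, nor by any polynomial in the input length.*

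*Proof* All data are dyadic rationals with $O(r)$ bits. Lemma 3.2 and induction give $u^j\in U_{1+j}$ and $0\le y^j\le2.1\varepsilon j<\frac12$ for $j\le T$.

During these steps $g$ decreases by at most 2, and the terms in $y$ decrease by at most $R/2$. Changing only the last coordinate of $u^0$ to 100 lowers $\Psi$ by $100R-100$, so the initial gap is at least this large. Finally, $R/2+2<R-1$. □

Together with Proposition 2.1, the theorem shows that the longest regular run under (E) on $8\times3$ inputs of length $L$ has $2^{\Theta(L)}$ steps.

**Example 3.1** For $r=40$ the method takes more than $2\cdot10^{11}$ steps. The problem has at most $3^8=6561$ sign vectors, so trying all of them would be far faster.

**Remark 3.1** The method is invariant under invertible affine changes of the unknowns. With real data we may therefore assume that $A$ has orthonormal columns and that $u^0=0$. Under (E), the first $T$ iterates depend continuously on $(A,d,u^0)$, because they are regular. The lower bound thus holds on an open set of inputs.

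**Remark 3.2** Starting at the least squares estimate does not help. Put $w=A^T(Au^0-d)$ and $z=w^T(u-u^0)$, and add the two residuals $z+B-1$ and $z-B$. The least squares gradient then vanishes at $u^0$. The sum of the two new Huber terms is constant for $|z|\le B-2$ and is no smaller elsewhere. For large $B$ the run is unchanged, so ten observations suffice for this starting rule.

## 4 Exponentially Many Sign Vectors

The run in Sect. 3 revisits the same pieces and relies on particular step lengths. We now construct runs that never repeat a piece and that allow every step permitted by (W). We first work with a sum of squares and squared hinges, where $s_+=\max(s,0)$, and then convert it to the form (HR). The Newton method and the three rules are defined for this function as in Sect. 2.

### 4.1 The Instance

Fix integers $p,q\ge1$ and put $m=2q$. The variables are $x_{i,l}$, with *level* $1\le i\le p$ and $1\le l\le m$. We set $x_{i,0}=0$.

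In Sects. 4.1 and 4.2, the constants in $O(\cdot)$ are bounded by a fixed polynomial in $m$ and $p$. Let $\varepsilon=2^{-\kappa m^2p}$, where $\kappa$ is a sufficiently large absolute integer. Then $m^{(m+1)p}\,O(\varepsilon)$ is smaller than any fixed positive constant needed below.

Define

$$
\begin{aligned}
&V_p=\varepsilon^{-2},&&V_{i-1}=\varepsilon^{-8}V_i^2,\\
&D_1=1,&&K_i=\varepsilon^{-2}D_iV_i,\qquad D_{i+1}=\varepsilon^{-4}K_i,\qquad C_i=\varepsilon^2D_i.
\end{aligned}
$$

These numbers are even powers of $\varepsilon$, and

$$
K_j\le\varepsilon^2C_i\quad(j<i),\qquad D_{i+1}V_{i+1}^2=\varepsilon^2D_iV_i^2.\tag{8}
$$

For odd $k<m$, let

$$
r_{i,k}(x)=2x_{i,k}-x_{i,k-1}-x_{i,k+1}-\frac12-\frac1{C_i}\sum_{j<i}(D_j+K_j)\sum_{l=1}^m l\,x_{j,l}.
$$

The objective is

$$
F(x)=\frac12\sum_{i,l}\Big[D_i(x_{i,l}-V_i)^2+K_i\big(x_{i,l}+\tfrac\varepsilon2\big)_+^2\Big]
+\frac12\sum_i\sum_{k\text{ odd}}C_i\big(r_{i,k}(x)\big)_+^2.\tag{9}
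$$

We call the three kinds of terms *springs*, *walls* and *couplings*. The starting point is $x_{i,l}=-l$.

The run will follow a counter with states $k=(k_1,\dots,k_p)\in\{0,\dots,m\}^p$, starting from zero. In each step, the counter takes the least $i$ with $k_i<m$ and increases $k_i$ by one. If $k_i$ becomes even, it also resets $k_1,\dots,k_{i-1}$ to zero. It stops at $(m,\dots,m)$.

No state repeats, since the states increase lexicographically when read from level $p$ downward. In a reachable state, only the level about to be increased can have an odd entry. The number $T_p$ of steps satisfies $T_0=0$ and $T_p=(q+1)T_{p-1}+2q$, so

$$
T_p=2\big((q+1)^p-1\big)\le2m^p.\tag{10}
$$

**Definition 4.1** The *nominal point* of a state $k$ has coordinates $\min(0,k_i-l)$. The variable $x_{i,l}$ is *resting* if $l\le k_i$ and *moving* otherwise. A point *represents* $k$ if every resting variable lies in $(-\varepsilon/2,\,2m\varepsilon]$ and every moving variable is within $\frac1{10}$ of its nominal value.

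At such a point, exactly the walls of the resting variables are active. At the nominal point, $2x_{i,l}-x_{i,l-1}-x_{i,l+1}$ equals 1 if $l=k_i$ and 0 otherwise. By (8), the last sum in a coupling contributes $O(\varepsilon^2)$. Hence, at a representing point and for odd $l$,

$$
r_{i,l}\ge\tfrac1{20}\ \text{ if }l=k_i,\qquad r_{i,l}\le-\tfrac1{20}\ \text{ otherwise}.\tag{11}
$$

### 4.2 Analysis of the Run

In the next two lemmas, $x$ represents a reachable state $k$ that is not final. We let $i$ be the least level with $k_i<m$ and put

$$
v=(\mathcal N(x)-x)/V_i.
$$

All variables below level $i$ are resting.

**Lemma 4.1** *The direction $v$ has the following properties.*

*(i) For a moving variable of level $i$, $v_{i,l}=1+O(\varepsilon^2)$.*

*(ii) For a moving variable of level $j>i$, $v_{j,l}=O(V_j/V_i)=O(\varepsilon^2)$.*

*(iii) If $k_i$ is odd and $j<i$, then $v_{j,l}=-l+O(\varepsilon^2)$.*

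*(iv) For every other resting variable, the corresponding coordinate of $\mathcal N(x)$ lies in $(-\varepsilon/2,0)$. In particular, $v_{j,l}=O(\varepsilon/V_i)$.*

*Proof* The springs and the active walls form a quadratic with a diagonal Hessian $H$. Its minimizer $\hat x$ has coordinate $V_j$ for a moving variable of level $j$. For a resting variable, the coordinate is

$$
-\frac\varepsilon2+\frac{D_j(V_j+\varepsilon/2)}{D_j+K_j}=-\frac\varepsilon2+\varepsilon^2\big(1+O(\varepsilon^2)\big).\tag{12}
$$

If $k_i$ is even, no coupling is active by (11). Then $\mathcal N(x)=\hat x$, and the claims follow.

If $k_i$ is odd, the only active coupling is $r=r_{i,k_i}$. Write $w=\nabla r$. The rank-one update formula gives

$$
\mathcal N(x)=\hat x-C_i\theta H^{-1}w,\qquad
\theta=\frac{r(\hat x)}{1+C_i\,w^TH^{-1}w}.
$$

Level $i$ contributes at most $6C_i/D_i=6\varepsilon^2$ to $C_iw^TH^{-1}w$. The lower levels contribute $\sum_{j<i}\sum_l l^2(D_j+K_j)/C_i=O(\varepsilon^2)$. Since $r(\hat x)=-V_i+O(1)$, we get $\theta=-V_i(1+O(\varepsilon^2))$.

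For $j<i$, the correction to $\hat x_{j,l}$ is exactly $\theta l$, which proves (iii). The correction to $\hat x_{i,k_i+1}$ is $O(C_iV_i/D_i)=O(\varepsilon^2V_i)$, which preserves (i). The corrections to the resting variables of level $i$ are $O(C_iV_i/K_i)=O(\varepsilon^4)$, so (12) still yields (iv). No other coordinate is affected. □

Write $x(s)=x+sv$, so that $s=V_it$. Put

$$
z(s)=x_{i,k_i+1}(s)+\varepsilon/2,\qquad \mu=m-k_i\ge1.
$$

**Lemma 4.2** *For $0\le s\le\frac32$,*

$$
\frac{F(x(s))}{D_iV_i}=G(s)+\frac{z(s)_+^2}{2\varepsilon^2},\qquad\text{where }G'(s)=-\mu+O(\varepsilon^2).\tag{13}
$$

*Moreover, $F(x(s))>F(x)$ for every $s\ge\frac32$.*

*Proof* The last term in (13) is the wall of $x_{i,k_i+1}$. We estimate the derivatives of the remaining terms, divided by $D_iV_i$. Throughout the interval, $t<1$ and all coordinates are $O(1)$.

- Each of the $\mu$ moving variables of level $i$ contributes $-1+O(\varepsilon^2)$ through its spring. Those with $l\ge k_i+2$ stay below $-0.3$, so their walls remain inactive.
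- A moving variable of level $j>i$ stays away from its wall. By (8), its spring contributes $O\big(D_jV_j^2/(D_iV_i^2)\big)=O(\varepsilon^2)$.
- A resting variable of level $j\ge i$ stays inside its wall, by Lemma 4.1(iv). Its spring and wall together have partial derivative $O(K_j\varepsilon)$. They contribute $O\big(K_j\varepsilon^2/(D_iV_i^2)\big)$, which is $O(1/V_j)=O(\varepsilon^2)$ by (8).
- The couplings above level $i$ change by $O(\varepsilon^2)$, so they remain inactive by (11).
- The remaining couplings and all terms below level $i$ have derivative $O(C_i)$. They contribute $O(\varepsilon^4)$.

This proves (13). Since $z(0)<0$ and $z(\frac32)\ge0.3$, we have $F(x(\frac32))>F(x)$. Convexity extends this to larger $s$. □

**Proposition 4.1** *Under (W) or (B), for $0\le\nu\le T_p$, the $\nu$th Newton iterate for $F$ represents the $\nu$th state of the counter.*

*Proof* The starting point is the nominal point of the zero state. We argue by induction, separately for the two rules.

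*Rule (W).* By Lemma 4.2, the chosen step has $s<\frac32$. If $z(s)\le0$, then (13) gives $\varphi'(t)/\varphi'(0)=1+O(\varepsilon^2)$, which violates the second condition in (W). Hence $z(s)>0$. The first condition gives

$$
\frac{z(s)^2}{2\varepsilon^2}\le\tfrac32\big(m+O(\varepsilon^2)\big),
$$

so $z(s)\le2m\varepsilon$. Thus $x_{i,k_i+1}$ lands in the resting interval. The variables covered by Lemma 4.1(iv) remain in that interval, because $t<1$.

It remains to control the moving variables. Let $e_j$ be their largest deviation from the nominal value at level $j$, with $e_j=0$ if there are none. The landing position shows that $|s-1|\le e_i+O(\varepsilon)$. By Lemma 4.1, there is an $\eta=O(\varepsilon)$, independent of the step, such that the new deviations satisfy

$$
e_j'\le e_j+\eta\ \ (j>i),\qquad e_i'\le2e_i+\eta,\qquad e_j'\le m\,e_i+\eta\ \ (j<i).
$$

The last inequality matters only when $k_i$ is odd. In that case Lemma 4.1(iii) carries each lower variable from $O(\varepsilon)$ to $-sl+O(\varepsilon)$, which is the reset prescribed by the counter.

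These inequalities preserve the bound

$$
e_j\le\nu\,\eta\,m^{k_j+\dots+k_p}\quad\text{after }\nu\text{ steps}.
$$

Indeed, the exponent is unchanged for $j>i$, while for $j\le i$ the new exponent is at least $1+k_i+\dots+k_p$. By (10), the bound never exceeds $2\eta\,m^{(m+1)p}\le\frac1{10}$. The new point therefore represents the next state.

*Rule (B).* We show that the rule always selects $s=1$. By Lemma 4.1, such a step changes every coordinate by its nominal increment, up to an error $O(\varepsilon^2)$. Over at most $T_p$ such steps, all coordinates therefore stay within $\varepsilon/10$ of their nominal values, and the iterates represent the counter states.

Suppose that all previous steps had $s=1$. Since $V_i$ is a power of two, $s=1$ is a trial step. All larger trial steps have $s\ge2$ and are rejected by Lemma 4.2. At $s=1$ we have $z(1)\le0.6\varepsilon$, so (13) gives

$$
\frac{F(x(1))-F(x)}{D_iV_i}\le-\mu+0.18+O(\varepsilon^2)\le0.4\,G'(0).
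$$

This step is accepted. □

### 4.3 The Lower Bound for (HR)

**Theorem 4.1** *(Lower Bound II) For all integers $p,q\ge1$ there are a problem (HR) with $n=2pq$ and $M=4n$, and a starting point, with the following property. Under each of (E), (W) and (B), the first*

$$
2\big((q+1)^p-1\big)
$$

*iterates are regular, are not optimal, and have pairwise distinct sign vectors. The entries are rational, with $O(2^ppq^2)$ bits. In particular:*

*(i) For every even $n$, the method can need at least $2^{n/2+1}-2$ steps.*

*(ii) On infinitely many inputs of length $L$, it needs at least $L^{c\log L}$ steps, for an absolute constant $c>0$.*

*Proof* Write (9) as a sum of $n$ terms $\frac12f^2$ and $3n/2$ terms $\frac12f_+^2$, with $f$ affine. The coefficients are rational because the weights are even powers of $\varepsilon$. All exponents are $O(2^p)$, so the coefficients have $O(2^ppq^2)$ bits.

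The initial sublevel set of $F$ is bounded, since $D_i\ge1$. Choose a power of two $\Gamma$, again with $O(2^ppq^2)$ bits, such that every $|f|$ is less than $\Gamma$ on this set. For $|s|<1$,

$$
\tfrac12s^2=\psi(s),\qquad \tfrac12s_+^2=\psi(s-1)+\psi(s+3)-3.
$$

Applying these identities with $s=f/\Gamma$ gives a problem (HR) with $4n$ rows. Up to a constant, its objective equals $F/\Gamma^2$ on a neighborhood of the sublevel set. Both functions are convex, so their initial sublevel sets coincide. They therefore have the same Newton directions there and the same admissible steps.

Now apply Proposition 4.1. At a representing point no hinge argument vanishes, and the springs make the Hessian positive definite, so the iterates are regular. Different states have different active walls, and hence different sign vectors. Lemma 4.1(i) shows that an iterate representing a nonfinal state is not optimal.

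For (i), take $q=1$. For (ii), take $q=2^p-1$. The input length is then $2^{\Theta(p)}$, and there are at least $2^{p^2}$ steps. □

## 5 Connection to Other Finite Newton Methods

**Corollary 5.1** *Under (E), (W) and (B), the lower bounds (i) and (ii) of Theorem 4.1 also hold for Newton's method on each of the classes*

$$
\tfrac12\|(Bx-b)_+\|^2\qquad\text{and}\qquad \tfrac12\|x\|^2+\tfrac12\|(Bx-b)_+\|^2,
$$

*where $B$ has $n$ columns and $O(n)$ rows.*

*Proof* The identity $f^2=f_+^2+(-f)_+^2$ puts (9) in the first class, and no spring argument vanishes at the iterates that we count. The change of variables $x_{i,l}\mapsto\sqrt{D_i}\,(x_{i,l}-V_i)$ puts (9) in the second class. Proposition 4.1 applies in both cases. □

The first class is the least squares problem for linear inequalities [7]. The second consists of quadratic penalty functions for projection onto a polyhedron. It contains the support vector machine objectives of [8, 9], although we do not claim that our instances have their unit-margin form.

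**Remark 5.1** In Sect. 3, three arbitrarily short Newton steps for $g$ form a closed cycle. This needs the linear growth of the Huber loss on both sides of its quadratic range. For $g=\frac12\sum_i(f_i)_+^2$, a closed cycle of $k$ Newton steps through nonoptimal regular points must contain a step of length at least $1/k$.

To see this, let $f_{ij}$ be the value of $f_i$ before step $j$, and let $\delta_{ij}$ be its change during that step. Put $Q_j=\sum_{i:f_{ij}>0}\delta_{ij}^2$. The Newton equation gives

$$
Q_j/t_j=-\sum_i(f_{ij})_+\,\delta_{ij}.
$$

Sum over the cycle. A term that is always active contributes $\frac12\sum_j\delta_{ij}^2$. For any other term, $(f_{ij})_+$ is at most the sum of $|\delta_{ij'}|$ over the steps $j'$ at which the term is active. By the Cauchy–Schwarz inequality, it contributes at most $k\sum_{j:f_{ij}>0}\delta_{ij}^2$. Hence $\sum_jQ_j/t_j\le k\sum_jQ_j$, which proves the claim.

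## 6 Conclusions

Finite termination of Newton's method for the Huber loss carries no guarantee in terms of the problem size. With exact line search or backtracking, computing a single local minimizer of the sparsity regularized loss on a support of size three can take exponentially many steps in the input length. In growing dimension, all the usual line searches can be forced through exponentially many pieces. These bounds concern the method, since (HR) is equivalent to a convex quadratic program and is solvable in polynomial time.

Some questions remain open. The entries in Theorem 4.1(i) have exponentially many bits. For general Wolfe steps and for squared hinges, our bound in terms of the input length is therefore superpolynomial, but not exponential. We do not know whether Theorem 3.1 has an analogue with two unknowns. Our results also concern a fixed threshold, and they do not determine the complexity of the continuation schemes in [5, 6].
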